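# The Correlation Selector on linearly dependent dictionaries: a counterexample and optimal oracle constants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alquier (2008) stated an oracle inequality for the Correlation Selector, with leading constant 1 and remainder constant 4, for every dictionary. We show that it fails by a polynomial factor on a union of two orthonormal bases. We then ask what other distances can guarantee, for all dictionaries, on the event that the confidence intervals are correct. Among symmetric norms of the correlations, the best dimension-free remainder constant compatible with a leading constant $a$ is $(17+12\sqrt2+o(1))/(a-1)$ as $a\downarrow1$. An explicit norm attains it, whereas no $\ell_q$ norm has dimension-free constants. Among distances with convex balls that may depend on the radii of the intervals, leading constant 1 is possible, and the best remainder constant is exactly 8.

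## 1. Introduction

### 1.1. The regression problem

We observe $Y_i=f(X_i)+\varepsilon_i$, $i=1,\dots,n$, and estimate $f$ by a linear combination of given functions $f_1,\dots,f_m$. Alquier [1] builds a confidence interval for the correlation of $f$ with each $f_j$. Among the combinations compatible with all these intervals, he selects the one closest to zero for some distance. The LASSO and the Dantzig selector [4] correspond to two choices of distance. A third choice gives the Correlation Selector, intended for problems where few correlations are large.

Theorem 3.4 of [1] states an oracle inequality for this estimator without any condition on the dictionary. Section 5.3 of [1] asks for a study of general distances. We determine which versions of that inequality can be reached by changing the distance.

### 1.2. General notations

As in [1], $\langle\cdot,\cdot\rangle_{GN}$ is the empirical scalar product (deterministic design) or that of $L^2(P_X)$ (random design with known $P_X$). We assume $\|f_j\|_{GN}=1$. Let $M$ be the Gram matrix of the dictionary and $V\subset\mathbb R^m$ its range. We describe $\sum_j\alpha_jf_j$ by its vector of correlations $u=M\alpha\in V$, and put
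$$\bar u_j=\langle f,f_j\rangle_{GN},\qquad \tilde u_j=\frac1n\sum_{i=1}^nf_j(X_i)Y_i .$$
The radii of the intervals are $\lambda_j$, written $\sqrt{r(j,\varepsilon)}$ in [1], and $\lambda=\max_j\lambda_j$. The confidence region is
$$K=\{u\in V:\ |u_j-\tilde u_j|\le\lambda_j\text{ for all }j\}.$$
Assumption (CRA) of [1] says that $\bar u\in K$ with probability at least $1-\varepsilon$.

We write $\|\cdot\|$ for the Euclidean norm and $u_S$ for the restriction of $u$ to $S$. A norm is *symmetric* if it is invariant under permutations and sign changes of the coordinates. Throughout, $\rho=1+\sqrt2$, so that $\rho^4=17+12\sqrt2$.

The Correlation Selector minimizes $\|u\|$ on $K$. The inequality stated in [1] is that, when $\bar u\in K$,
$$\|\hat u-\bar u\|^2\le\sum_{j=1}^m\min(\bar u_j^2,\,4\lambda_j^2).\tag{1.1}$$

### 1.3. Previous works and organization of the paper

The right side of (1.1) is the ideal risk of Donoho and Johnstone [8]. In an orthonormal basis, minimizing any $\ell_q$ norm on $K$, $q<\infty$, gives soft thresholding (Donoho [7]; see [9, Theorem 3]). The proof in [1] similarly optimizes each $u_j$ separately. This is valid when $V=\mathbb R^m$, which never happens in deterministic design with $m>n$.

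For dependent dictionaries, the closest results we know concern the $\ell_1$ norm. Alquier and Hebiri [2] treat exactly sparse transforms of the coefficients under a restricted eigenvalue assumption. Lin and Li [11] minimize the $\ell_1$ norm of the correlations for a tight frame. They allow undersampled measurements, which we do not consider, but their approximation term is an $\ell_1$ tail instead of the $\ell_2$ tail of (1.1). Haltmeier, Li and Munk [9] survey estimators of this constrained form. Traonmilin, Gribonval and Vaiter [12] compare convex regularizers for a different purpose, exact recovery.

Section 2 formulates the problem. In Section 3 we disprove (1.1), construct a norm that recovers it up to constants, and prove that these constants are asymptotically optimal. We then treat distances tuned to the radii. Section 4 concludes, and Section 5 contains the proofs.

## 2. Projection for a general criterion

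**Definition 2.1.** A *configuration* consists of a dictionary, radii $\lambda_j\ge0$, and vectors $\bar u,\tilde u\in V$ such that $\bar u\in K$.

Every configuration can occur in deterministic design with $n\ge\operatorname{rank}M$. A statement valid in all configurations holds with probability at least $1-\varepsilon$ under (CRA). The oracle inequalities of [1] are derived in this way. For noise $\mathcal N(0,\sigma^2)$ in deterministic design, the union bound gives
$$P\big(\|\tilde u-\bar u\|_\infty\le\lambda_0\big)\ge1-\varepsilon,\qquad \lambda_0=\sigma\sqrt{2\log(2m/\varepsilon)/n}.\tag{2.1}$$

**Definition 2.2.** A *criterion* is a function $R:V\to[0,\infty)$ with $R(0)=0$ and closed convex sublevel sets. It satisfies $O(a,b)$ in a configuration if every minimizer $\hat u$ of $R$ on $K$ obeys
$$\|\hat u-\bar u\|^2\le\sum_{j=1}^m\min(a\bar u_j^2,\,b\lambda^2)=\min_{S}\Big(a\|\bar u_{S^c}\|^2+b|S|\lambda^2\Big).$$

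A distance $\delta$ on the coefficients with compact convex balls gives the criterion $R(u)=\min\{\delta(\alpha,0):M\alpha=u\}$. The LASSO, the Dantzig selector and the Correlation Selector all minimize a criterion on $K$. Failure of $O(a,b)$ means that at least one minimizer violates the bound.

*Remark 2.1.* Let $\mu$ be the smallest nonzero eigenvalue of $M$. Let $\hat f$ and $\bar f$ be the elements of the span of the dictionary with correlations $\hat u$ and $\bar u$. Then $\|\hat f-\bar f\|_{GN}^2\le\mu^{-1}\|\hat u-\bar u\|^2$, with equality for tight frames. So for tight frames $O(a,b)$ is exactly a statement about prediction error.

*Remark 2.2.* The soft-thresholded version of $\tilde u$ satisfies (1.1), although it need not belong to $V$. Its Euclidean projection on $K$ therefore satisfies (1.1) too. Our lower bounds thus concern the program proposed in [1], which minimizes a distance to a fixed origin. They are not minimax bounds over all estimators.

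## 3. Particular cases and oracle inequalities

### 3.1. The Correlation Selector, the LASSO and the $\ell_q$ norms

On a union of two orthonormal bases, $\|M\alpha\|^2=2\|\sum_j\alpha_jf_j\|^2_{GN}$. The Correlation Selector then has the same fit as the LASSO [1, Proposition 3.1].

**Theorem 3.1.** *Let $p\ge12$ be an integer, $n\ge p+2$, and let all radii equal $\lambda>0$. In deterministic design, there are a union of two orthonormal bases of $\mathbb R^n$ and a signal $f$, with $\|f\|_{GN}=p\lambda/3$ and only four nonzero correlations, having the following property. Whenever $\|\tilde u-\bar u\|_\infty\le\lambda/10$, the Correlation Selector satisfies*
$$\frac{p\lambda^2}{40}\le\|\hat u-\bar u\|^2=2\|\hat f-f\|_{GN}^2\le2p\lambda^2 .$$

The proof is in Subsection 5.1.

*Remark 3.1.* Here the right side of (1.1) is at most $16\lambda^2$. Take Gaussian noise, $\lambda=10\lambda_0$ and $p=\lceil1/\lambda\rceil$. For large $n$, with probability at least $1-\varepsilon$, a signal of bounded norm is estimated with squared error of order $\sqrt{\log n/n}$, while (1.1) gives $\log n/n$. Slow rates for the LASSO on correlated designs are known [5, 13]. In this example the frame is tight and the signal is 2-sparse in both bases.

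Changing the exponent does not repair the inequality.

**Proposition 3.2.** *Let $m\ge7$, and suppose that $\|\cdot\|_q$ satisfies $O(a,b)$ in all configurations with $m$ functions and equal radii. If $q=1$, then $a+b\ge(\sqrt m-2)/64$. If $1<q\le\infty$, then $b\ge(m-4)/256$.*

The proof is in Subsection 5.3.

### 3.2. A new norm

The $\ell_1$ norm measures the small coordinates in the wrong way. The Euclidean norm lacks corners at sparse vectors. The next norm avoids both defects at every sparsity level.

**Definition 3.1.** For $0<\tau\le1/12$ and nonempty $A\subset\{1,\dots,m\}$, put
$$F_A(g)=\|g_A\|^2+\frac{\tau^2}{|A|}\|g_A\|_1^2,\qquad N_\tau(x)=\max\{\langle g,x\rangle:\ F_A(g)\le1\text{ for all }A\}.$$

This is a symmetric norm, and $(1+\tau^2)^{-1/2}\|x\|\le N_\tau(x)\le\|x\|$. Its dual, $\max_AF_A^{1/2}$, is computed by sorting the coordinates once. Defining a norm through a dual maximum over subsets is familiar from the $k$-support norm [3], but we have not met $N_\tau$ in the literature. Put
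$$c_\tau=\frac{\rho^2}{2}\Big(\frac{1+2\tau}{1-36\tau^2}\Big)^2,\qquad a_\tau=\frac1{1-c_\tau\tau^2},\qquad b_\tau=1+\frac{a_\tau c_\tau}{\tau^2}.$$
Note that $c_\tau\tau^2<1/20$.

**Theorem 3.3.** *Let $C\subset\mathbb R^m$ be any convex set, and let $x$ minimize $N_\tau$ on $C$. For all $u\in C$ and all $S\subset\{1,\dots,m\}$,*
$$\|x-u\|^2\le a_\tau\|u_{S^c}\|^2+b_\tau|S|\,\|x-u\|_\infty^2 .$$
*In particular, $N_\tau$ satisfies $O(a_\tau,4b_\tau)$ in every configuration.*

The proof is in Subsection 5.2.

*Remark 3.2.* The norm $N_{1/12}$ depends neither on the dictionary, nor on the noise level, nor on the signal. Under (CRA), with probability at least $1-\varepsilon$, it gives
$$\|\hat f-\bar f\|_{GN}^2\le C_0\,\mu^{-1}\lambda^{2-q}\sum_j|\bar u_j|^q\quad\text{for all }0<q\le2,$$
where $C_0$ is an absolute constant. No incoherence assumption is needed.

### 3.3. Lower bound

**Theorem 3.4.** *Let $1<a\le2$ and $b_0=\rho^4/(a-1)-2$.*

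1. *Let $b<b_0$ and let $m$ be large enough, depending on $a$ and $b$. For every symmetric norm on $\mathbb R^m$ and every $\lambda>0$, there is a configuration in which $O(a,b)$ fails. All its radii equal $\lambda$, and $\operatorname{rank}M\ge m-1$.*

2. *Let $0\le\kappa<1$ and $b<(1-\kappa)^2b_0/4$, and let $m$ be large enough, depending on $a,b,\kappa$. In part 1, the dictionary and $\bar u$ can then be chosen so that $O(a,b)$ fails for every $\tilde u\in V$ with $\|\tilde u-\bar u\|_\infty\le\kappa\lambda$.*

3. *Let $b<b_0$. There are one dictionary and finitely many configurations on it, with unequal radii of which some are zero, such that every criterion fails $O(a,b)$ in at least one of them.*

The proof is in Subsection 5.4.

Let $b^*(a)$ be the infimum of the constants $b$ such that, for every $m$, some symmetric norm on $\mathbb R^m$ satisfies $O(a,b)$ in all configurations. Since $4b_\tau(a_\tau-1)=\rho^4+O(\tau)$, Theorems 3.3 and 3.4 give our main result.

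**Corollary 3.5.** *As $a\downarrow1$,*
$$\frac{17+12\sqrt2}{a-1}-2\ \le\ b^*(a)\ \le\ \frac{17+12\sqrt2+O(\sqrt{a-1})}{a-1}.$$
*In particular, no symmetric norm has leading constant 1 with a remainder constant independent of $m$.*

*Remark 3.3.* By part 2 and (2.1), the order $1/(a-1)$ persists with probability at least $1-\varepsilon$ under Gaussian noise, as soon as $\kappa\lambda\ge\lambda_0$. Part 3 drops symmetry and homogeneity, at the price of unequal radii. It covers every criterion chosen with knowledge of the dictionary but not of the radii.

### 3.4. Distances that depend on the radii

Let $H(u)=\sum_jH_j(u_j)$, where $H_j(t)=\int_0^{|t|}\min(y,\lambda_j)\,dy$ is Huber's function [10]. Each $\sqrt{H_j}$ is concave on $[0,\infty)$. Hence $\sqrt{H(u-u')}$ is a distance when the radii are positive.

**Theorem 3.6.** *In every configuration, every minimizer of $H$ on $K$ satisfies*
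$$\|\hat u-\bar u\|^2\le\sum_{j=1}^m\min(\bar u_j^2,\,8\lambda_j^2).$$
*Conversely, let $a\ge1$ and $b<8$. There are a dictionary, with repeated functions, and two configurations on it with all radii equal to 1, such that every criterion fails $O(a,b)$ in at least one of them.*

The proof is in Subsection 5.5. The converse applies even to criteria designed for that dictionary and those radii. Thus no distance with convex balls achieves (1.1) for all dictionaries.

## 4. Conclusion

### 4.1. Comments on the results

For linearly independent dictionaries, all $\ell_q$ norms with $q<\infty$ give the same Correlation Selector. A single linear relation is enough to make the choice of distance decisive. The $\ell_q$ norms then lose a power of $m$. The best symmetric norms lose only constants, but pay $(17+12\sqrt2+o(1))/(a-1)$ for a leading constant $a$. Leading constant 1 requires a distance that uses the radii, and the optimal remainder constant is then 8.

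### 4.2. Future works

We have not treated distances with nonconvex balls. Nor have we treated dictionary-dependent norms when all radii are equal, for which we have only the lower bound of Theorem 3.6. The value of $b^*(a)$ for fixed $a$ also remains open.

## 5. Proofs

### 5.1. Proof of Theorem 3.1

In this proof all scalar products are $\langle\cdot,\cdot\rangle_{GN}$. Put $s=p^{-1/2}$, $c=\sqrt{1-s^2}$, $\omega=1/\sqrt5$ and $A=p\lambda/3$. Take orthonormal vectors $\phi,v,w$. Take $z_1,\dots,z_p$ orthogonal to them, with $\langle z_j,z_l\rangle=\mathbf 1_{j=l}-1/p$. Together these vectors span a space of dimension $p+2$. For each sign, the vectors
$$e_\pm=\omega(2\phi\pm cv+sw),\qquad e'_\pm=\omega(-\phi\pm2cv+2sw),\qquad z_j+s(cw\mp sv)\quad(1\le j\le p)$$
form an orthonormal basis of that space. Complete both bases by the same vectors, and let $f=A\phi$. Its only nonzero correlations are $2A\omega$ with $e_\pm$ and $-A\omega$ with $e'_\pm$.

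Let $\xi_\pm$ be the coordinates of $\tilde u-\bar u$ at $e_\pm$. Put $\zeta=(\xi_++\xi_-)/2$ and $\zeta'=(\xi_+-\xi_-)/2$, so that $|\zeta|+|\zeta'|\le\lambda/10$. Define
$$t=\frac{5(2A\omega-\lambda+\zeta)}{4+s^2},\qquad t'=\frac{5\zeta'}{c^2},\qquad \hat f=\frac{t+t'}2e_++\frac{t-t'}2e_- .$$
Since $p\ge12$, we have $p\lambda/4\le t\le A/(2\omega)$ and $|t'|\le\lambda<t$. Direct computation gives $\langle\hat f,e_\pm\rangle=2A\omega+\xi_\pm-\lambda$, so these two constraints are met at their lower ends. Moreover,
$$|\langle f-\hat f,e'_\pm\rangle|=\Big|\frac{5s^2A\omega+2c^2(\lambda-\zeta)}{4+s^2}\pm2\zeta'\Big|\le(0.19+0.5+0.2)\lambda,$$
$$|\langle f-\hat f,\,z_j+s(cw\mp sv)\rangle|=s^2c\,\omega\,|t\mp t'|\le s^2A=\lambda/3 .$$
Both are below $9\lambda/10$, so $\hat f$ is feasible.

The two coefficients of $\hat f$ are positive. Hence every feasible $f'$ has $\langle f',\hat f\rangle\ge\|\hat f\|_{GN}^2$, and $\hat f$ is the unique feasible point of minimal norm. Its error satisfies
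$$\|\hat f-f\|_{GN}^2\ge\langle\hat f,w\rangle^2=\omega^2t^2s^2\ge p\lambda^2/80 .$$
For the upper bound, optimality gives $\sum_j\hat u_j(\bar u_j-\hat u_j)\ge0$. Therefore $\|\hat u-\bar u\|^2\le\sum_j\bar u_j(\bar u_j-\hat u_j)\le2\lambda\|\bar u\|_1\le2p\lambda^2$. ∎

### 5.2. Proof of Theorem 3.3

Put $v=x-u$ and $T=S^c$. The cases $x=0$ and $v=0$ are immediate, and by scaling we may assume $\|v\|_\infty=1$. By optimality, there is $g\in\partial N_\tau(x)$ with $\langle g,v\rangle\le0$. This $g$ maximizes $\langle\cdot,x\rangle$ under the constraints $F_A\le1$. In particular $\|g\|\le1$. Call $A$ *tight* if $F_A(g)=1$.

**Step 1: tight sets.** Let $A$ be tight, with $k=|A|$ and $\bar g_A=\|g_A\|_1/k>0$. We claim that
$$|g_j|\ge\tau\bar g_A/2\qquad\text{for all }j\in A.\tag{5.1}$$
This is clear for $k=1$. Otherwise, put $y=|g_j|/\bar g_A$. Then
$$0\le\frac{F_A(g)-F_{A\setminus\{j\}}(g)}{\bar g_A^2}=y^2+\tau^2\Big(2y-1-\frac{(1-y)^2}{k-1}\Big),$$
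which is impossible if $y<\tau/2$.

By (5.1), $F_A$ is differentiable at $g$ for every tight $A$. The origin is strictly feasible, so the Karush–Kuhn–Tucker conditions apply. They show that $x$ is a nonnegative combination of the gradients $\nabla F_A(g)$, with $A$ tight.

**Step 2: normalization.** Put $P=1-\|g_S\|^2$. If $S\neq\emptyset$, the constraint $F_S(g)\le1$ gives $\tau^2\|g_S\|_1^2\le|S|P$. In all cases $P>0$. Define
$$\gamma=\frac g{\sqrt P},\qquad B=\frac{\sqrt{|S|}}\tau,\qquad U=\|v_T\|,\qquad W=\tau U,\qquad Y=\sqrt{c_\tau(B^2+W^2)} .$$
Then
$$\|\gamma_T\|\le1,\qquad\|\gamma_S\|_1\le B,\qquad\langle\gamma_T,v_T\rangle\le-\langle\gamma_S,v_S\rangle\le B.\tag{5.2}$$

**Step 3: one gradient.** Let $A$ be tight and suppose that $D=A\cap T$ is nonempty. Put $k=|A|$ and $\theta=\tau\|\gamma_A\|_1/\sqrt k$. The restriction of $\nabla F_A(g)$ to $T$ is a positive multiple of the vector $\psi$, supported on $D$, given by
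$$\psi_j=\gamma_j+\frac{\tau\theta}{\sqrt k}\operatorname{sgn}\gamma_j,\qquad j\in D .$$
We have $\langle\psi,\gamma\rangle\ge\|\gamma_D\|^2>0$. We show that $Q=\langle\psi,v\rangle/\langle\psi,\gamma\rangle$ is at most $Y$.

Tightness reads $\|\gamma_A\|^2+\theta^2=1/P=1+\|\gamma_S\|^2$. Together with (5.2), this yields
$$\|\gamma_D\|^2\ge1-\theta^2,\qquad\|\gamma_{T\setminus D}\|\le\theta,\qquad\theta\le\tau+\frac{\tau B}{\sqrt k}.\tag{5.3}$$
By (5.1), $|\gamma_j|\ge\theta/(2\sqrt k)$ on $D$, so $|\psi_j|\le(1+2\tau)|\gamma_j|$. Since $\|v\|_\infty=1$,
$$Q\le(1+2\tau)\frac{\|\gamma_D\|_1}{\|\gamma_D\|^2}\le(1+2\tau)\sqrt k\,\min\Big(\frac1{\|\gamma_D\|},\frac2\theta\Big).\tag{5.4}$$
By (5.3), either $\|\gamma_D\|^2\ge1/5$ or $\theta^2\ge4/5$. The minimum in (5.4) is therefore at most $\sqrt5$. If $k\le B^2/20$, we obtain $Q\le2\sqrt{5k}\le B\le Y$.

Suppose now that $k>B^2/20$. Then (5.3) gives $\theta\le6\tau$ and $\|\gamma_D\|^2\ge1-36\tau^2$. Write $\langle\gamma_D,v_D\rangle=\langle\gamma_T,v_T\rangle-\langle\gamma_{T\setminus D},v_{T\setminus D}\rangle$. By (5.2), (5.3) and the Cauchy–Schwarz inequality,
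$$\langle\psi,v\rangle\le B+\theta U+\tau\theta U\le(1+\tau)\Big(B+W+\frac{BW}{\sqrt k}\Big).$$
Combining this with (5.4),
$$Q\le\frac{1+2\tau}{1-36\tau^2}\,z,\qquad z=\min\Big(\sqrt k,\ B+W+\frac{BW}{\sqrt k}\Big).$$
Put $E=\sqrt{(B^2+W^2)/2}$. Then $z^2\le(B+W)z+BW\le2Ez+E^2$, so $z\le\rho E$. Hence $Q\le Y$ in this case too.

**Step 4: conclusion.** Summing over the tight sets with the weights from Step 1,
$$\langle x_T,v_T\rangle\le Y\langle x_T,\gamma_T\rangle\le Y\|x_T\|.$$
It follows that
$$U^2-\|u_T\|^2=2\langle x_T,v_T\rangle-\|x_T\|^2\le Y^2=c_\tau\Big(\frac{|S|}{\tau^2}+\tau^2U^2\Big).$$
Solve for $U^2$ and add $\|v_S\|^2\le|S|$ to get the inequality. The last assertion follows because two points of $K$ are at $\ell_\infty$ distance at most $2\lambda$. ∎

### 5.3. Proof of Proposition 3.2

The next lemma turns a supporting hyperplane of a norm into a dictionary. Its polygon argument is classical in the study of correlation matrices; see Delorme and Poljak [6].

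**Lemma 5.1.** *Let $N$ be a norm on $\mathbb R^m$, let $0<h<1/2$, and let all radii equal $\lambda>0$. Let $x$ satisfy $x_1\ge2\lambda$ and $|x_j|\le hx_1$ for $j\ge2$. Let $g\in\partial N(x)$ be such that every nonzero value among $|g_2|,\dots,|g_m|$ occurs at least three times. Then there is a dictionary of rank at least $m-1$ with the following properties.*

* *$V$ contains $x$ and every $d$ with $d_1=\langle g,d\rangle=0$.*
* *Whenever $\|\tilde u-x\|_\infty\le(1-2h)\lambda$, the vector $\hat u=x(\tilde u_1-\lambda)/x_1$ minimizes $N$ on $K$, and $|\hat u_j-x_j|\le2h\lambda$ for $j\ge2$.*

*Proof.* Let $w=g-(N(x)/x_1)e_1$, where $e_1$ is the first coordinate vector. We construct a dictionary with $V=w^\perp$, which gives the first property. If $w=0$, take $M=I$. Otherwise, $w_1=-\sum_{j\ge2}g_jx_j/x_1$, and the assumptions give $|w_j|<\sum_{l\ne j}|w_l|$ for every $j$.

Any $p\ge3$ positive numbers, each smaller than the sum of the others, are the side lengths of a closed polygon spanning dimension $p-1$. For $p=3$ this is a triangle. For $p>3$, replace the two smallest numbers by one number slightly below their sum, and apply induction. Then replace the corresponding side by the other two sides of a triangle whose apex lies in a new dimension.

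Apply this to the nonzero $|w_j|$, and write the sides as $w_jf_j$ with unit vectors $f_j$. Add new orthonormal vectors for the indices with $w_j=0$. Up to scaling, the only linear relation is $\sum_jw_jf_j=0$. Thus $V=w^\perp$.

Every $y\in K$ satisfies
$$N(y)\ge\langle g,y\rangle=N(x)\frac{y_1}{x_1}\ge N(x)\frac{\tilde u_1-\lambda}{x_1}=N(\hat u).$$
Finally $|\tilde u_1-\lambda-x_1|\le2\lambda$, so $|\hat u_j-x_j|\le2h\lambda$ for $j\ge2$. This also shows that $\hat u\in K$. ∎

We apply the lemma with $h=1/8$, $x_1\ge3\lambda$, and $\tilde u=\bar u=x+d$, where $\|d\|_\infty\le\lambda/4$. Then $\hat u=tx$ with $t\ge1/2$. Each coordinate where $x_j=\lambda/4$ and $d_j=-\lambda/4$ contributes at least $\lambda^2/64$ to the error.

For $q=1$, let $p=\lfloor\sqrt m\rfloor-1$ and $g=(1,\dots,1)$. Use $p$ such coordinates, and let $x$ vanish on all other coordinates $j\ge2$. Put $d_j=\lambda/(4p)$ on $p^2$ of those, and $d_j=0$ elsewhere. Then $\langle g,d\rangle=0$, and $O(a,b)$ gives $p/64\le b+a/16$.

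For $q>1$, put $x_2=x_3=x_4=x_1/8$, and use the last $m-4$ coordinates as above. Choose a common value $d_2=d_3=d_4$ such that $\langle g,d\rangle=0$. For finite $q$, $g_j$ is proportional to $x_j^{q-1}$, so this value tends to zero as $x_1\to\infty$. For $q=\infty$, $g=e_1$ and we take the value zero. The vector $\bar u$ has four nonzero coordinates, so $(m-4)/64\le4b$. ∎

### 5.4. Proof of Theorem 3.4

We build a vector with many scales, and show that any supporting hyperplane at this vector causes a large error at one of them.

**Lemma 5.2.** *For every $\beta>\rho^{-2}$ there is $L\ge3$ with the following property. For all $G_1,\dots,G_L\ge0$, not all zero, some $i\in\{1,\dots,L-1\}$ satisfies*
$$G_1+\dots+G_{i-1}+\beta G_{i+1}>G_i .$$

*Proof.* Suppose that no $i$ does. Then $G_1>0$, since otherwise all the $G_i$ would vanish. For $i\ge2$, put $p_i=G_i/(G_1+\dots+G_{i-1})$. We have $p_2\le1/\beta$. For $2\le i<L$, we have $p_i\ge1$ and
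$$p_{i+1}\le\frac{p_i-1}{\beta(p_i+1)}\le\frac{p_i}{\beta\rho^2}.$$
The last step uses the identity $p(p+1)-\rho^2(p-1)=(p-\rho)^2$. Hence $1\le p_{L-1}\le\beta^{-1}(\beta\rho^2)^{3-L}$, which is false for large $L$. ∎

**The construction.** Choose $b'<b_0/4$, with $b'>b/4$ for parts 1 and 3, and $b'>b/(1-\kappa)^2$ for part 2. Choose $\beta\in(\rho^{-2},1/4]$ so close to $\rho^{-2}$ that
$$q=\frac1{(a-1)\beta^2}\quad\text{satisfies}\quad\frac{q-2}4>b'.$$
Let $k\ge8$ be an integer nearest to $(q+1)/2$. Then $(k-1)(1-k/q)\ge(q-2)/4$, and therefore
$$\Delta=1-\frac kq-\frac{b'}{k-1}>0 .$$

Take $L$ from Lemma 5.2, and disjoint blocks $I_0=\{1\},I_1,\dots,I_L$ with $|I_l|=k^l$. Let $m_0$ be their total size. For small $h>0$, let $x$ equal $h^l$ on $I_l$ and zero outside the blocks.

A *test of level $i$*, for $1\le i<L$, is a vector $d$ that is constant on each block and satisfies:

* $|d_j|\le h^i$ on $I_1,\dots,I_{i-1}$;
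* $d_j=-h^i$ on $I_i$;
* $|d_j|\le\beta h^i$ on $I_{i+1}$;
* $d_j=0$ elsewhere.

For such a test, put $u=x+d$ and $S=I_0\cup\dots\cup I_{i-1}$. Then $|S|\le k^i/(k-1)$. Also $u=0$ on $I_i$, and $u_j=d_j+O(h^{i+1})$ on the later blocks. Consequently
$$\|d\|^2-a\|u_{S^c}\|^2-b'|S|h^{2i}\ge h^{2i}\Big(k^i-(a-1)\beta^2k^{i+1}-\frac{b'k^i}{k-1}-O(h)\Big)=h^{2i}\big(k^i\Delta-O(h)\big).$$
Here and below, the implied constants depend only on $k$ and $L$. For small $h$, every test therefore satisfies
$$\|d\|^2\ge\sum_j\min\big(a(x_j+d_j)^2,\ b'\|d\|_\infty^2\big)+\Delta\|d\|_\infty^2.\tag{5.5}$$
This inequality is preserved when $x$ and $d$ are multiplied by a common factor.

**Parts 1 and 2.** Let $m\ge m_0$ and let $N$ be a symmetric norm. Average a subgradient at $x$ over the signed permutations that fix $x$. This gives $g\in\partial N(x)$ that is constant on each block and zero outside the blocks. Invariance under sign changes gives $g\ge0$. Put $G_l=\sum_{j\in I_l}g_j$.

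There is a test with $\langle g,d\rangle=0$. If $G_1=\dots=G_L=0$, any test will do. Otherwise take $i$ from Lemma 5.2, and put $d_j=th^i$ on $I_1,\dots,I_{i-1}$ and $d_j=t\beta h^i$ on $I_{i+1}$. Then
$$\langle g,d\rangle=h^i\big(t(G_1+\dots+G_{i-1}+\beta G_{i+1})-G_i\big),$$
which vanishes for some $t\in[0,1]$.

Rescale $x$ and $d$ so that $\|d\|_\infty=\Lambda$, where $\Lambda=2(1-2h)\lambda$ in part 1 and $\Lambda=(1-\kappa-2h)\lambda$ in part 2. The vector $g$ remains a subgradient, and $x_1=\Lambda/h^i\ge2\lambda$ for small $h$. Take the dictionary of Lemma 5.1 and $\bar u=x+d\in V$. In part 1, let $\tilde u=x+d/2$. In part 2, let $\tilde u\in V$ be any vector with $\|\tilde u-\bar u\|_\infty\le\kappa\lambda$.

In both cases $\bar u\in K$ and $\|\tilde u-x\|_\infty\le(1-2h)\lambda$. Since $d_1=0$, the minimizer given by Lemma 5.1 satisfies
$$\|\hat u-\bar u\|^2\ge\|d\|^2-O(h)\lambda^2 .$$
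For small $h$, we have $b\lambda^2\le b'\Lambda^2$, and the error term is smaller than $\Delta\Lambda^2$. By (5.5), $O(a,b)$ fails. The choice of $h$ does not depend on $N$, $m$ or $\lambda$.

**Part 3.** Fix $h$ such that (5.5) holds, and work in $\mathbb R^{m_0}$. Consider the finitely many *extreme* tests, whose values are $\pm h^i$ on each of $I_1,\dots,I_{i-1}$ and $\pm\beta h^i$ on $I_{i+1}$. Let $\mathcal L$ be a finite set of unit vectors containing a basis of $d^\perp$ for each extreme test $d$.

The dictionary consists of the canonical basis of $\mathbb R^{m_0}$, a unit vector $e_0$ orthogonal to $\mathbb R^{m_0}$, and the vectors $\sqrt{1-\eta^2}\,e_0+\eta\ell$ for $\ell\in\mathcal L$. Here $\eta>0$ is small. Write $Jy$ for the vector of correlations of $y\in\mathbb R^{m_0}$ with this dictionary.

To each extreme test $d$ we associate a configuration. Give radius zero to $e_0$ and to the functions with $\ell\perp d$. Give radius $\lambda=\|d\|_\infty/2$ to all the others. Put $\bar u=J(x+d)$ and $\tilde u=J(x+d/2)$. For small $\eta$, the region $K$ is exactly the segment from $Jx$ to $J(x+d)$.

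Let $R$ be any criterion. The set
$$\Big\{z\in\mathbb R^L:\ R\Big(J\Big(x+\sum_{l=1}^Lz_l\mathbf 1_{I_l}\Big)\Big)<R(Jx)\Big\}$$
is convex and does not contain 0. So it lies in a half-space $\{\langle G,z\rangle\le0\}$ with $G\neq0$. Apply Lemma 5.2 to $|G_1|,\dots,|G_L|$, and choose the free signs to be those of the $G_l$. This gives an extreme test whose block values $z$ satisfy $\langle G,z\rangle>0$.

In the corresponding configuration, $Jx$ minimizes $R$ on $K$, and its error is at least $\|d\|^2$. The added functions contribute $O(\eta^2)$ to the right side of $O(a,b)$, with $h$ and $\mathcal L$ fixed. Since $b\lambda^2\le b'\|d\|_\infty^2$, inequality (5.5) shows that $O(a,b)$ fails for small $\eta$. ∎

### 5.5. Proof of Theorem 3.6

**Upper bound.** Put $d=\bar u-\hat u$ and $\psi_j=H_j'(\hat u_j)$. Then $|d_j|\le2\lambda_j$ and $|\psi_j|\le\lambda_j$, and optimality gives $\sum_j\psi_jd_j\ge0$. For each $j$, we have $d_j^2+2\psi_jd_j\le8\lambda_j^2$. We also have
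$$\bar u_j^2-d_j^2-2\psi_jd_j=\hat u_j^2+2d_j(\hat u_j-\psi_j)\ge\hat u_j^2-4\lambda_j(|\hat u_j|-\lambda_j)_+\ge0 .$$
Thus $d_j^2+2\psi_jd_j\le\min(\bar u_j^2,8\lambda_j^2)$. Summing over $j$ proves the bound.

**Lower bound.** Let $0<\eta<1$. In the plane, take $f_0=(1,0)$ and $k$ copies of each of $f_\pm=(\eta/2,\pm\sqrt{1-\eta^2/4})$. Identify $V$ with the set of triples $(u_0,u_+,u_-)$ such that $u_++u_-=\eta u_0$. The first configuration is
$$\tilde u=(4/\eta+1,\ 3,\ 1+\eta),\qquad\bar u=(4/\eta+2,\ 4,\ 2\eta),$$
and the second is obtained by exchanging the last two coordinates. Both confidence regions contain $x=(4/\eta,2,2)$ and lie in $\{u_0\ge4/\eta\}$.

We claim that either the first region has a minimizer of $R$ with $u_+\le u_-$, or the second has one with $u_-\le u_+$. Suppose not, and let $y,y'$ be minimizers on the two regions. Then $x$ is a minimizer on neither, so $R(y)<R(x)$ and $R(y')<R(x)$. Some convex combination of $y$ and $y'$ has $u_+=u_-$, and hence equals $tx$ with $t\ge1$. As $R(0)=0$ and the sublevel sets are convex,
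$$R(x)\le R(tx)\le\max(R(y),R(y'))<R(x),$$
a contradiction.

By symmetry, assume that the first alternative holds. On the first region, $u_+\ge2$ and $u_++u_-\le4+2\eta$. The minimizer therefore has $\hat u_+\le2+\eta$ and $\hat u_-\ge2$. So $O(a,b)$ would imply
$$k\big((2-\eta)^2+(2-2\eta)^2\big)\le b(k+1)+4ak\eta^2 .$$
When $b<8$, this is false for small $\eta$ and large $k$. ∎
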